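# Sharp Limits on Improving Averaged Conformal Risk Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk calibrator turns $n$ observed losses into the probability of activating a frozen rule. Qiao et al. showed that their calibrator, ACRC, gains order $n^{-1/2}$ and $n^{-1}$ over two baselines. We determine how much is left to gain. The competitors are all calibrators valid under exchangeability, including those designed with full knowledge of the population. Let $\alpha$ be the smallest of $m$ risk budgets. With $q$ additional calibration users, ACRC matches every competitor up to $(1-\alpha)^q$, on every array of losses and for every $m$. At equal sample sizes, on any population of at least $2n$ users, the gain in expected activation over ACRC is at most of order
$$\min\left\{\frac1{\alpha n},\ \frac{\sqrt{\log(2m)}}{(\alpha n)^{3/2}}\right\}.$$
Explicit calibrators attain this order for every $m$ when $\alpha\le1/5$ and $\alpha n$ is large. The bound extends to signed utility, so neither leading utility coefficient of ACRC can be increased. If validity is required only for iid losses, the least abstention at the budget falls by a factor of exact order $\sqrt{\log n}$, and we find its constant.

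## 1 Introduction

A modified recommendation rule can be served with a probability chosen from held-out losses, so that its expected downside stays within budget. Qiao, Lin, Chen, Wang and Yao [1] propose Averaged Conformal Risk Calibration (ACRC) for this choice. Near the budgets, it improves utility by order $n^{-1/2}$ over a Rao–Blackwell calibrator (RB) and by order $n^{-1}$ over a raw calibrator. We ask whether another calibrator could improve on ACRC in the same way.

The optimality results in [1] leave this open. For one constraint, ACRC is admissible and minimax. Admissibility allows a competitor that loses on rare samples and gains on typical ones. The minimax value is also attained by RB, which ACRC itself beats by order $n^{-1/2}$. With several constraints, ACRC takes the minimum of separate probabilities, and no optimality is claimed.

We bound the gain of every valid calibrator on every population. The main tool is the product identity that makes ACRC valid. Applied to users outside the calibration set, it converts a competitor's risk guarantee into a ceiling on that competitor's activation.

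We make three contributions.

1. **A pointwise comparison with all valid calibrators.** On any $n+q$ users, the average of a valid calibrator over $n$-subsets exceeds ACRC by at most $(1-\alpha)^q$. The base $1-\alpha$ is sharp.
2. **The exact order of the remaining gain.** At equal sample sizes, we prove bounds that match jointly in $n$, $\alpha$ and $m$. The upper bound needs no condition on variances, correlations or distance from the budgets.
3. **The role of the validity class.** Under iid validity alone, the least abstention for losses with mean $\alpha$ and variance $\sigma^2>0$ is asymptotic to $\sigma/(e\alpha\sqrt{n\log n})$.

## 2 Related Work

**Risk control and admissibility.** Conformal risk control bounds expected loss under exchangeability [2]. The closest work is [1], which supplies the setting, ACRC and its product identity. Bai and Ramdas [3] characterize validity by leave-one-out inequalities. They use these to improve conformal risk control pointwise and to reach admissible controllers. We use the same inequalities, but our bounds also cover competitors that do not dominate ACRC pointwise.

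**Exchangeable and iid validity.** Vovk [4, 5] studies what prediction gains from assuming iid data, with an improvement of at most a factor $e$ for e-prediction. Theorem 5.4 concerns the abstention probability, for which the factor is unbounded. Its lower bound is a two-point argument in the spirit of Brown and Low [6].

**Comparison through additional observations.** Measuring inefficiency in extra observations goes back to Hodges and Lehmann [7]. Theorem 4.1 has the form of the Bulow–Klemperer theorem [8], in which a simple auction with one more bidder matches the auction tailored to the distribution.

## 3 Scalar Calibration on Fixed Populations

A population $R$ has $M$ users. User $u$ has losses $l_{uk}\in[0,1]$ for constraints $k=1,\dots,m$, whose budgets are $\alpha_k\in(0,1)$. The calibration set $C$ is a uniform subset of size $n<M$, and $T=R\setminus C$. Put
$$N=n+1,\qquad \alpha=\min_k\alpha_k,\qquad A=\alpha N.$$
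Write $\bar l_k(B)$ for the mean loss in a set $B$, and $B\pm i$ for adding or removing a user. The letters $c$ and $K$ denote positive absolute constants that may change between lines.

A calibrator $w$ maps $n$ loss vectors to $[0,1]$. It is **valid** if $\mathbb E[L_{Nk}\,w(L_{1:n})]\le\alpha_k$ for every $k$ and every exchangeable law of $N$ loss vectors. For $m=1$, this is the class in the optimality theorem of [1]. Averaging over orderings and internal randomness preserves validity and expected performance, so we take $w$ symmetric. Validity is then equivalent to
$$\sum_{i\in D}l_{ik}\,w(D-i)\le\alpha_kN\tag{1}$$
for every $k$ and every multiset $D$ of $N$ loss vectors [3, Lemma 3.1]. For necessity, order $D$ uniformly at random. For sufficiency, take expectations.

For a set $B$ of any size, define
$$P_k(B)=\prod_{u\in B}(1-l_{uk}),\qquad I_k(B)=\int_0^1\prod_{u\in B}(1-tl_{uk})\,dt.$$
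Unquantized ACRC is
$$a_k(B)=\alpha_k(|B|+1)I_k(B),\qquad p_+(B)=\min\{1,a_1(B),\dots,a_m(B)\}.$$
Let $U_{jk}(B)$ be the average of $P_k$ over the $j$-subsets of $B$, with $U_{0k}=1$. If $B'$ is a uniform subset of $B$ of fixed size at least $j$, then $\mathbb EU_{jk}(B')=U_{jk}(B)$.

**Lemma 3.1.** For $|B|=s$:

- (a) $\sum_{i\in B}l_{ik}I_k(B-i)=1-P_k(B)$.
- (b) $(s+1)I_k(B)=\sum_{j=0}^sU_{jk}(B)$.
- (c) $I_k(B)\ge1/(1+s\bar l_k(B))$, with equality for binary losses.
- (d) $U_{jk}(B)^{1/j}$ is nonincreasing in $j\ge1$. In particular, $U_{jk}(B)\le(1-\bar l_k(B))^j$.

*Proof.* Part (a) is the identity of [1], obtained by integrating the derivative of $\prod_u(1-tl_{uk})$. For (b), write $1-tl=(1-t)+t(1-l)$. The product becomes $\sum_j\binom sjt^j(1-t)^{s-j}U_{jk}(B)$, and each coefficient integrates to $1/(s+1)$. Part (c), also in [1], follows from $1-tl\ge(1-t)^l$. Part (d) is Maclaurin's inequality. ∎

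Part (a) and (1) show that $p_+$ is valid.

We also use Chernoff bounds, which hold with or without replacement [9]. If $X$ is the mean of $s$ draws from a $[0,1]$-valued population with mean $r$, and $0<\delta\le1$, then
$$\begin{aligned}\Pr\{X\ge(1+\delta)v\}&\le e^{-sv\delta^2/3}&&(v\ge r),\\ \Pr\{X\le(1-\delta)v\}&\le e^{-sv\delta^2/2}&&(0\le v\le r).\end{aligned}\tag{2}$$

## 4 ACRC with Additional Calibration Users

The first comparison holds for each array of losses separately.

**Theorem 4.1.** Let $w$ be a valid calibrator for $n$ users, and let $B$ be any set of $n+q$ users with $q\ge1$. For a uniform $n$-subset $C$ of $B$,
$$\mathbb E\,w(C)\le p_+(B)+(1-\alpha)^q.$$

*Proof.* Fix $k$, put $G=B\setminus C$, and draw $i$ uniformly from $G$. By Lemma 3.1(a),
$$\mathbb E\big[w(C)(1-P_k(G))\big]=q\,\mathbb E\big[l_{ik}\,w(C)\,I_k(G-i)\big].$$
Given $D=C+i$, the set $G-i=B\setminus D$ is fixed and $i$ is uniform in $D$. By (1) and Lemma 3.1(b), the right side is at most
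$$b:=\alpha_kq\,\mathbb EI_k(B\setminus D)=\alpha_k\sum_{j=0}^{q-1}U_{jk}(B)\le a_k(B).$$
Since $w\le1$, we obtain $\mathbb Ew(C)\le b+U_{qk}(B)$.

If $U_{qk}(B)\le(1-\alpha_k)^q$, then $\mathbb Ew(C)\le b+(1-\alpha_k)^q$. Otherwise Lemma 3.1(d) gives $U_{jk}(B)\ge(1-\alpha_k)^j$ for all $j<q$. Then $b\ge1-(1-\alpha_k)^q$, and the same bound follows from $w\le1$. Take the minimum over $k$ and the trivial bound one. ∎

**What the additional users buy.** The comparison can be averaged over any exchangeable law of $n+q$ users. At $\alpha=0.1$, ACRC with 66 more users has expected activation at least that of any valid calibrator, less $0.001$. This holds for every $n$ and $m$. No union bound is needed, because the constraint is chosen after $B$ is fixed.

The exponential rate cannot be improved.

**Proposition 4.2.** Fix $\alpha$ and $q$, with $m=1$. There are sets $B_n$ of size $n+q$ and valid calibrators $w_n$ such that $\mathbb Ew_n(C)-p_+(B_n)$ and $\mathbb E[w_n(C)-p_+(C)]$ have a common limit as $n\to\infty$. This limit is at least
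$$\frac{(1-\alpha)^{q+1}}{e(1+\alpha q)}.$$

Appendix A.2 gives the construction. It also shows that a vanishing bound at equal sample sizes requires $M-n$ to grow.

## 5 From Additional Users to Equal Sample Sizes

### 5.1 The largest possible increment

Define
$$\Delta(x,m)=\min\left\{\frac1x,\ \frac{\sqrt{\log(2m)}}{x^{3/2}}\right\},\qquad A_*=\alpha\min\{n,M-n\}.$$

**Theorem 5.1.** For every population and every valid calibrator $w$,
$$\mathbb E_C[w(C)-p_+(C)]\le K\Delta(A_*,m).\tag{3}$$
If users have gains $g_u\in[-1,1]$ with population mean $\mu\ge0$, then
$$\mathbb E_C\big[(w(C)-p_+(C))\,\bar g_T\big]\le K\Delta(A_*,m)+e^{-(M-n)\mu^2/4}.\tag{4}$$

The competitor may be chosen with knowledge of all losses and gains in the population. Inequality (3) also holds under every iid law, with $A_*=\alpha n$: draw $2n$ users and condition on them.

**Why no factor $\log n$ appears.** A direct use of Theorem 4.1 needs $q$ of order $\alpha^{-1}\log A_*$ and loses this logarithm. The proof in Appendix A.1 instead uses blocks of held-out users whose sizes halve down to order $1/\alpha$. Each block covers the cases that the next smaller block misses, so the large blocks carry little weight.

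**Corollary 5.2.** Fix $m$ and the budgets. Let $n\to\infty$ and $n/M\to\rho<1$, and let the gains be uniformly bounded with mean tending to $\mu>0$. Every sequence of valid calibrators satisfies
$$\mathbb E_C[w(C)\bar g_T]\le\mathbb E_C[p_+(C)\bar g_T]+O(n^{-3/2}).$$

*Proof.* Rescale the gains and apply (4), in which $A_*$ has order $n$. ∎

These assumptions include those of [1, Theorem 5.2]. Its coefficients of $n^{-1/2}$ over RB and of $n^{-1}$ over raw are therefore the largest that any valid calibrator can achieve, along every sequence of populations that it covers.

### 5.2 Calibrators that attain the increment

**Theorem 5.3.** There are absolute constants $c,A_0>0$ with the following property. Let $m\ge1$, let all budgets equal $\alpha\le1/5$, and let $A\ge A_0$. Then some finitely supported law $F$ and some valid calibrator $w$ satisfy
$$\mathbb E_{F^n}[w-p_+]\ge c\,\Delta(A,m).$$
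For every $M>n$, the same inequality holds on some population of size $M$.

Under these conditions and for $M\ge2n$, the two theorems give
$$\sup_R\ \sup_{w\text{ valid}}\ \mathbb E_C[w(C)-p_+(C)]\asymp\min\left\{\frac1{\alpha n},\ \frac{\sqrt{\log(2m)}}{(\alpha n)^{3/2}}\right\}.$$

**Where the remaining gain lies.** ACRC leaves budget unused when removing one user changes which term attains the minimum in $p_+$. Both constructions in Appendix A.2 spend this budget. The first uses three loss values and a tie between one constraint and the cap at one. The second uses binary losses and ties among many constraints.

### 5.3 Validity for iid losses only

Take $m=1$. Call $w$ **iid-valid** if $(\mathbb E_FL)\,\mathbb E_{F^n}w\le\alpha$ for every law $F$ on $[0,1]$. The minimax argument in [1] explicitly does not cover this larger class.

**Theorem 5.4.** Let $F$ have mean $\alpha$ and variance $\sigma^2>0$. As $n\to\infty$,
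$$\inf_{w\text{ iid-valid}}\mathbb E_{F^n}[1-w]=(1+o(1))\frac{\sigma}{e\alpha\sqrt{n\log n}}.$$

At such a law, ACRC abstains with probability asymptotic to $\sigma/(\alpha\sqrt{2\pi n})$ [1]. By Theorem 5.1, no valid calibrator has a smaller leading term. Weakening validity thus reduces abstention by a factor asymptotic to $e\sqrt{\log n/(2\pi)}$. The calibrator that achieves this, given in Appendix A.3, depends on $\sigma$ and shuts off rules whose risk is clearly above the budget.

## 6 Discussion and Conclusion

For fixed budgets and a fixed number of constraints, the steps of order $n^{-1/2}$ and $n^{-1}$ in [1] can be followed by a step of order $n^{-3/2}$, and by nothing larger. Even with arbitrarily many constraints, taking the minimum of separate ACRC probabilities costs only $O(1/A_*)$.

These conclusions concern a single activation probability and validity under all exchangeable laws. They do not bound methods that select individual users, and Theorem 5.4 shows that the validity class matters. The examples are tailored to their loss distributions. We leave open whether one valid calibrator can come within $o(\Delta(A,m))$ of the best competitor on all populations at once.

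## References

[1] X. Qiao, Y. Lin, Z. Chen, X. Wang and T. Yao. Efficient conformal calibration for paired recommendation decisions. arXiv:2611.01053, 2026.

[2] A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei and T. Schuster. Conformal risk control. ICLR, 2024.

[3] T. Bai and A. Ramdas. A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821, 2026.

[4] V. Vovk. Randomness, exchangeability, and conformal prediction. arXiv:2501.11689, 2025.

[5] V. Vovk. Inductive randomness predictors: beyond conformal. arXiv:2503.02803, 2025.

[6] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24, 1996.

[7] J. L. Hodges and E. L. Lehmann. Deficiency. *Annals of Mathematical Statistics* 41, 1970.

[8] J. Bulow and P. Klemperer. Auctions versus negotiations. *American Economic Review* 86, 1996.

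[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[10] L. H. Y. Chen, X. Fang and Q.-M. Shao. From Stein identities to moderate deviations. *Annals of Probability* 41, 2013.

## Appendix A Complete Proofs

### A.1 The bound at equal sample sizes

**Reductions.** Write $\Delta=\Delta(A_*,m)$ and $J=\lfloor\min\{n,M-n\}/4\rfloor$. The left sides of (3) and (4) are at most one, so we may assume that $A_*$ exceeds a large absolute constant.

Regard $w$ as a function of sets of users, and multiply loss column $k$ by $\alpha/\alpha_k$. Then (1) holds on the population with the common budget $\alpha$. Each $a_k$ can only decrease, since rescaling restricts its original integral to $[0,\alpha/\alpha_k]$. Add a column $k=0$ with $l_{u0}=\alpha$ for every user. It satisfies (1) because $w\le1$. Below, $p_+$ keeps its original meaning, and all other quantities use the new columns.

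For $|B|\ge J$, define
$$f_k(B)=\alpha\sum_{j=0}^{J-1}U_{jk}(B),\qquad f(B)=\min_{0\le k\le m}f_k(B),\qquad\Gamma_k=f_k-f.$$
Let $\kappa(B)$ be the smallest minimizing index. We have $0\le\Gamma_k\le\alpha J$. Since $f_0=1-(1-\alpha)^J\le1$, Lemma 3.1(b) gives $f\le p_+$.

**Three properties.** First, if $B'$ is a uniform subset of $B$ of fixed size at least $J$, then
$$\mathbb Ef_k(B')=f_k(B),\qquad\mathbb E\Gamma_k(B')\ge\Gamma_k(B).\tag{A.1}$$
The inequality follows from concavity of the minimum.

Second, for $|D|=N$ we have $N^{-1}\sum_{i\in D}l_{ik}U_{jk}(D-i)=U_{jk}(D)-U_{j+1,k}(D)$. Summing over $j<J$ and using (1) gives
$$\frac1N\sum_{i\in D}l_{ik}\big[w(D-i)-f_k(D-i)\big]\le\alpha U_{Jk}(D).\tag{A.2}$$

Third, $f_k(B)$ is the mean of $\alpha JI_k$ over the $(J-1)$-subsets of $B$. Lemma 3.1(c) and Jensen's inequality give $f_k(B)\ge\alpha J/(1+J\bar l_k(B))$. Since $f(B)\le1$ and $\alpha J\ge2$,
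$$\bar l_{\kappa(B)}(B)\ge\alpha-1/J\ge\alpha/2.\tag{A.3}$$

Order the population uniformly at random. Let $B_s$ be the set of its first $s$ users, and take $C=B_n$. The next lemma bounds the cost of choosing the constraint on a larger set.

**Lemma A.1.** For $n-J\le s'\le s\le n+J$,
$$\mathbb E\,\Gamma_{\kappa(B_s)}(B_{s'})\le K\alpha\Delta\,(s-s').$$

*Proof.* By (A.1), the left side equals $\mathbb Ef(B_s)-\mathbb Ef(B_{s'})$. It suffices to bound $\mathbb E[f(B_{s+1})-f(B_s)]$ by $K\alpha\Delta$ for $n-J\le s<n+J$. In this range, both $s$ and $M-s$ are at least $3J$.

Condition on $B=B_s$, and let $z$ be the next user. Put
$$k=\kappa(B),\qquad x=\bar l_k(B),\qquad y=\bar l_k(R\setminus B),\qquad U_j=U_{jk}(B).$$
For $1\le j<J$, splitting the $j$-subsets according to whether they contain $z$ gives
$$U_{jk}(B+z)-U_j=\frac j{s+1}\big[(1-l_{zk})U_{j-1}-U_j\big].$$
After $j-1$ draws from $B$, the next draw has mean loss at most $sx/(s-j+1)\le x(1+2(j-1)/s)$. Hence
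$$U_{j-1}-U_j\le x\big(1+2(j-1)/s\big)U_{j-1}.$$
Now use $f(B+z)\le f_k(B+z)$ and $U_{j-1}\le(1-x)^{j-1}$. With $\xi=(x-y)_+/x\in[0,1]$,
$$\begin{aligned}\mathbb E_zf(B+z)-f(B)&\le\frac\alpha s\sum_{j\ge1}j(1-x)^{j-1}\left[(x-y)_++\frac{2x(j-1)}s\right]\\&\le\frac\alpha s\left[\frac{(x-y)_+}{x^2}+\frac4{sx^2}\right]\le\frac{2\xi}s+\frac{16}{\alpha s^2}.\end{aligned}$$
The last step uses (A.3).

To bound $\mathbb E\xi$, consider a fixed column with population mean $r$, and put $v=\max\{r,\alpha/4\}$. Suppose that its sample and complement means satisfy $x\ge\alpha/2$ and $y\le(1-t)x$, where $0<t\le1$. Then either $x\ge(1+t/2)v$, or else $v=r$ and $y\le(1-t/2)r$. By (2) and a union bound over columns,
$$\Pr\{\xi\ge t\}\le2(m+1)e^{-cA_*t^2}.$$
Integrating gives $\mathbb E\xi\le K\min\{1,\sqrt{\log(2m)/A_*}\}=KA_*\Delta$. The lemma follows from $\alpha s\ge cA_*$ and $A_*^{-2}\le K\Delta$. ∎

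**Blocks of held-out users.** Put $b=\lceil1/\alpha\rceil$ and $s_j=n+2^jb$ for $j\ge0$. Let $H$ be the largest integer with $2^{H+1}b\le J$, so that $1\le H\le\alpha J$. For $1\le j\le H$, define
$$G_j=B_{s_j}\setminus B_{s_{j-1}},\qquad\kappa_j=\kappa(B_{s_{j+1}}),\qquad\rho_j=P_{\kappa_j}(G_j),$$
and put $\rho_0=1$. The constraint for each block is chosen on a set that also contains the next larger block. As a result, exchanging a user of $C$ with a user of $G_j$ changes neither $\kappa_j$ nor any $\rho_{j'}$ with $j'\ne j$.

**Lemma A.2.** $\displaystyle\sum_{j=1}^H\mathbb E\big[\rho_{j-1}\Gamma_{\kappa_j}(C)\big]\le K\Delta$.

*Proof.* Lemma A.1 and $\alpha b\le2$ handle $j=1$. Fix $j\ge2$, and put $h=|G_{j-1}|=2^{j-2}b$. Let $e_t=4h8^t$, and let $\tau\ge0$ be the largest $t$ with $e_t\le J$. For $0\le t\le\tau$, define
$$C_t=B_{s_j-e_t},\qquad E_t=B_{s_j}\setminus C_t,\qquad Y_t=\Gamma_{\kappa_j}(C_t).$$
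Thus $C_0=C$ and $|E_t|=e_t$. Lemma A.1 gives $\mathbb EY_t\le K\Delta\,\alpha h\,8^t$. Also define
$$\theta_t=\frac\alpha4(1-2^{-t-1}),\qquad\chi_t=\mathbf 1\{\bar l_{\kappa_{j-1}}(E_t)<\theta_t\}.$$
In each conditioning below we also fix the sets $B_{s_j}$ and $B_{s_{j+1}}$, which determine $\kappa_{j-1}$ and $\kappa_j$.

Given $C_0$, the block $G_{j-1}$ is a uniform $h$-subset of $E_0$. Lemma 3.1(d) and $\theta_0=\alpha/8$ give
$$\mathbb E[\rho_{j-1}Y_0]\le e^{-\alpha h/8}\,\mathbb EY_0+\mathbb E[\chi_0Y_0].$$

Let $t<\tau$. Given $C_t$, the set $C_{t+1}$ is a uniform subset of it. Thus (A.1) gives $\mathbb E[\chi_tY_t]\le\mathbb E[\chi_tY_{t+1}]$. Given $C_{t+1}$ instead, $E_t$ is a uniform subset of $E_{t+1}$. If $\chi_{t+1}=0$, then (2) bounds the conditional probability of $\chi_t=1$ by
$$\exp\left(-\frac{e_t(\theta_{t+1}-\theta_t)^2}{2\theta_{t+1}}\right)\le e^{-\alpha h2^t/32}.$$
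Therefore
$$\mathbb E[\chi_tY_t]\le e^{-\alpha h2^t/32}\,\mathbb EY_{t+1}+\mathbb E[\chi_{t+1}Y_{t+1}].$$

At the last step, $e_\tau>J/8$, and column $\kappa_{j-1}$ has mean at least $\alpha/2$ on $B_{s_j}$ by (A.3). Hence (2) gives $\mathbb E[\chi_\tau Y_\tau]\le\alpha Je^{-\alpha J/128}$. Chaining these bounds yields
$$\mathbb E[\rho_{j-1}Y_0]\le K\Delta\,\alpha h\sum_{t\ge0}8^te^{-\alpha h2^t/32}+\alpha Je^{-\alpha J/128}.$$
Since $2^{j-2}\le\alpha h\le2^{j-1}$, the first terms sum over $j$ to at most $K\Delta$. The second terms sum to at most $(\alpha J)^2e^{-\alpha J/128}\le K\Delta$. ∎

**Proof of Theorem 5.1.** Let $\gamma$ be the mean gain on $R\setminus B_{n+J}$. Since $\mathbb E[\gamma\mid C]=\bar g_T$ and $f\le p_+$,
$$\mathbb E\big[(w-p_+)(C)\,\bar g_T\big]\le\mathbb E\big[(w-f)(C)\,\gamma_+\big]+\Pr\{\gamma<0\}.$$
The last term is at most $e^{-(M-n)\mu^2/4}$ by Hoeffding's inequality [9]. It vanishes when $g\equiv1$. For both (3) and (4), it remains to bound the first term by $K\Delta$.

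Put $W_j=\rho_{j-1}\prod_{j'=j}^H(1-\rho_{j'})$. These weights telescope to $\sum_{j=1}^HW_j=1-\rho_H$. Consequently,
$$(w-f)(C)\,\gamma_+\le\rho_H+\sum_{j=1}^H\gamma_+W_j\,(w-f_{\kappa_j})(C)+\sum_{j=1}^H\rho_{j-1}\Gamma_{\kappa_j}(C).$$
Lemma A.2 bounds the last sum. Since $|G_H|>J/8$, Lemma 3.1(d) and (A.3) give $\mathbb E\rho_H\le e^{-\alpha J/16}$.

For term $j$ of the middle sum, expand one factor of $W_j$ by Lemma 3.1(a):
$$1-\rho_j=\sum_{i\in G_j}l_{i\kappa_j}I_{\kappa_j}(G_j-i).$$
Fix a position in block $j$, and let $i$ be its user. Condition on the users in all positions other than this one and the first $n$. This fixes $D=C+i$, and $i$ is uniform in $D$. It also fixes $\kappa_j$ and the factor
$$\gamma_+\,\rho_{j-1}\prod_{j'>j}(1-\rho_{j'})\,I_{\kappa_j}(G_j-i)\in[0,1].$$
By (A.2), this position contributes at most
$$\alpha\,\mathbb EU_{J\kappa_j}(D)=\alpha\,\mathbb EU_{J\kappa_j}(B_{s_{j+1}})\le\alpha e^{-\alpha J/2}.$$
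The last step uses Lemma 3.1(d) and (A.3). The blocks contain at most $J$ positions in total. Finally, $e^{-\alpha J/16}+\alpha Je^{-\alpha J/2}\le K\Delta$. ∎

### A.2 The matching constructions

**Proof of Proposition 4.2.** Put $r=(1+\alpha q)/(1+q)\in(\alpha,1)$ and $s=\lceil r(n+q)\rceil$. Take $n$ large enough that $A\ge2$. Let $B_n$ contain $s$ distinct losses in $[1-1/n,1]$, with all other losses zero. On sub-multisets of $B_n$, set $w=1$ if all $s$ positive losses are present, and $w=A/s$ otherwise. Set $w=0$ elsewhere.

If $D\subseteq B_n$, removing a positive loss gives $w=A/s$, so (1) holds. If $D\not\subseteq B_n$, then $D-i\subseteq B_n$ forces $i$ to carry the unique value in excess. If that value is positive, it occurs at most twice in $D$. The sum in (1) is thus at most $2\le A$.

By Lemma 3.1(c) and $1-tl\le e^{-tl}$, both $p_+(B_n)$ and $p_+(C)$ tend to $\alpha/r$, uniformly in $C$. The sample contains all positive losses with probability tending to $(1-r)^q$. The common limit is therefore
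$$(1-r)^q\left(1-\frac\alpha r\right)=\left(\frac q{q+1}\right)^q\frac{(1-\alpha)^{q+1}}{1+\alpha q}\ge\frac{(1-\alpha)^{q+1}}{e(1+\alpha q)}.\qquad∎$$

The remaining constructions use a standard local limit estimate.

**Lemma A.3.** Let $Y$ be a sum of $n$ iid variables in $\{-1,0,1,2\}$. Suppose that each is nonzero with probability $\beta\le1/2$ and equals one with probability at least $\beta/2$. Then $\operatorname{Var}Y\asymp n\beta$. As $n\beta\to\infty$, uniformly over such laws and over integers $y$ with $|y-\mathbb EY|\le1$,
$$\Pr\{Y=y\}=\frac{1+o(1)}{\sqrt{2\pi\operatorname{Var}Y}}.$$

*Proof.* One summand has variance in $[\beta/4,4\beta]$. Its atoms at zero and one give $|\varphi(t)|\le e^{-c\beta t^2}$ for its characteristic function on $[-\pi,\pi]$. Along any sequence with $n\beta\to\infty$, the standardized sum is asymptotically normal by Lyapunov's theorem. Apply Fourier inversion and dominated convergence. ∎

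**Proof of Theorem 5.3.** In each construction, $w$ equals a formula $\tilde w$ on typical samples and is zero elsewhere. Typical samples contain only vectors in the support of $F$. Unused constraints receive loss zero, which does not change $p_+$.

If $D$ contains a vector outside the support, at most one term in (1) is nonzero, and (1) holds. It therefore suffices to consider $D$ inside the support with at least one typical $D-i$. Wherever $\tilde w\ge0$, replacing $w$ by $\tilde w$ only increases the sum in (1).

**One constraint.** Put $Q=\lceil2A\rceil$ and $v=A/Q\in[1/3,1/2]$. Let the loss be $v$ with probability $0.8Q/n$, $2v$ with probability $0.1Q/n$, and zero otherwise. For large $A$, the probability of a nonzero loss is at most $1/2$.

Let $n_1,n_2$ count the two positive values in $C$, and put $X=n_1+2n_2$, which has mean $Q$. Call $C$ typical if $Q/20\le n_2\le Q/8$. With $\eta=1/(180A)$, define
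$$\tilde w=p_++\eta\,\mathbf 1\{X=Q-1\}-\frac\eta2\,\mathbf 1\{X=Q\}.$$

*Range.* We have $\tilde w\ge0$, since $p_+\ge A/(1+A)$ when $X=Q$. Now let $C$ be typical with $X=Q-1$. Add a loss $v$ to obtain $D$, whose total loss is $A$. Let $a'$ and $a''$ be the values of $a_1$ after removing $v$ and $2v$ from $D$, respectively. Let $V$ be $D$ with one of each removed. Then
$$a''-a'=Av\int_0^1t\prod_{u\in V}(1-tl_u)\,dt\ge Av\int_0^{1/A}t(1-tA)\,dt=\frac v{6A}.$$
Lemma 3.1(a) gives $A\ge Aa'+2vn_2(a''-a')$, and $2vn_2\ge A/10$. Hence $a_1(C)=a'\le1-\eta$, so $w\le1$.

*Validity.* If $X(D)\le Q$, the total loss is at most $A$, and (1) follows from $w\le1$. If $X(D)\ge Q+2$, then $w(D-i)\le p_+(D-i)$ for every $i$.

If $X(D)=Q+1$, the counts in $D$ satisfy $N_2\le Q/8+1$. Thus $N_1=Q+1-2N_2\ge4N_2$ once $Q\ge20$. Replacing $p_+$ by $\tilde w$ changes the sum in (1) by $\eta v(2N_2-N_1/2)\le0$.

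*Gain.* By (2), a sample is atypical with probability at most $Ke^{-cA}$. For large $A$, Lemma A.3 gives
$$\mathbb E[w-p_+]\ge\eta\left(\Pr\{X=Q-1\}-\tfrac12\Pr\{X=Q\}\right)-Ke^{-cA}\ge cA^{-3/2}.$$
This proves the iid claim for $m<2^{20}$.

**Many constraints.** Let $m\ge2^{20}$. For a large absolute constant $\lambda_0$, put
$$d=\min\{\lfloor\log_2m\rfloor,\lfloor A/\lambda_0\rfloor\},\qquad\lambda=2A/d,\qquad\eta=\frac1{125Ad}.$$
Taking $A_0\ge20\lambda_0$ ensures $d\ge20$.

There are $2d$ user types $(j,\pm)$, each of probability $\lambda/n$. Their total probability is $4A/n\le1$, and all remaining users have zero losses. Each sign vector $\epsilon\in\{+,-\}^d$ defines a constraint. It gives loss one to the types $(j,\epsilon_j)$ and zero to all others.

Let $n_{j\pm}$ be the type counts in $C$. The largest total loss over constraints is
$$X(C)=\sum_j\max\{n_{j+},n_{j-}\}.$$
Call $C$ typical if $1.5A\le X(C)\le5A-2$. On such samples, $p_+=A/(X+1)$ by Lemma 3.1(c). Define
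$$\phi(x,y)=\mathbf 1\{\lambda/2\le\min(x,y)\le2\lambda\}\left(\mathbf 1\{x=y\}-\tfrac14\mathbf 1\{|x-y|=1\}\right),$$
$$\tilde w(C)=\frac A{X(C)+1}+\eta\sum_{j=1}^d\phi(n_{j+},n_{j-}).$$

*Range.* Write $X=X(D)$, which lies in $[1.5A,5A-1]$. Every $X(D-i)$ equals $X$ or $X-1$. Also $\eta d=1/(125A)$. Hence every $\tilde w(D-i)$ lies in $[0,1]$.

*Validity.* For a constraint with total loss at most $X-1$, the sum in (1) is at most
$$(X-1)(A/X+\eta d)\le A-\tfrac15+\tfrac1{25}<A.$$

A constraint with total loss $X$ selects a largest count $N_j$ in every pair. Removing a selected user lowers $X$ exactly when that pair is not tied. Let $\phi_j$ be the value of $\phi$ on pair $j$ of $D$, and $\phi'_j$ its value after this removal. Set $\phi'_j=0$ if $N_j=0$. The sum in (1) for $\tilde w$ equals
$$A+\sum_j\left\{\eta\big[(X-N_j)\phi_j+N_j\phi'_j\big]-\mathbf 1\{j\text{ tied}\}\frac{AN_j}{X(X+1)}\right\}.$$
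Each summand is nonpositive:

- **Tied counts.** Here $\phi'_j\le0$, which settles the case $\phi_j=0$. If $\phi_j=1$, then $N_j\ge A/d$. The subtracted term is then at least $1/(25d)\ge\eta X$.
- **Counts differing by one.** Here $\phi'_j\in\{0,1\}$ and $\phi_j=-\phi'_j/4$. If $\phi'_j=1$, then $N_j\le2\lambda+1\le A/5+1\le X/5$. The bracket equals $N_j-(X-N_j)/4\le0$.
- **Larger differences.** Here $\phi_j=0$ and $\phi'_j\le0$.

*Gain.* The number of users with one of the $2d$ types has mean $4A$, and $X(C)$ lies between half this number and the number itself. By (2), a sample is atypical with probability at most $Ke^{-cA}$.

The range condition in $\phi$ fails with probability at most $Ke^{-c\lambda}$. Applying Lemma A.3 to $n_{j+}-n_{j-}$ gives $\mathbb E\phi(n_{j+},n_{j-})\ge c/\sqrt\lambda$ once $\lambda_0$ is large. Therefore, for large $A$,
$$\mathbb E[w-p_+]\ge\frac{c\eta d}{\sqrt\lambda}-Ke^{-cA}\ge\frac{c\sqrt d}{A^{3/2}}\ge c\,\Delta(A,m).$$

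**Fixed populations.** Draw $M$ users iid from $F$. A uniform $n$-subset has law $F^n$, so the gain on the population averages to the iid gain. Some realization attains at least this average. ∎

### A.3 Abstention under iid validity

**Proof of Theorem 5.4.** Fix $\delta>0$, and put $Z=\sum_{i\le n}(L_i-\alpha)/(\sigma\sqrt n)$.

**Lower bound.** Set $t=(1+\delta)\sqrt{\log n}$ and $\theta=1/(t\sigma\sqrt n)$. For large $n$, let $F_\theta$ have density $1+\theta(l-\alpha)$ with respect to $F$. Its mean is $\alpha+\theta\sigma^2$, so iid validity gives
$$\mathbb E_\theta[1-w]\ge(1-o(1))\,\theta\sigma^2/\alpha.$$
Under $F_\theta$, the variable $Z$ has mean $1/t$ and variance $1+o(1)$. Bernstein's inequality gives
$$\Pr\nolimits_\theta\{Z>t\}\le n^{-(1+\delta)^2/2+o(1)}=o(\theta).$$
The likelihood ratio of $F_\theta^n$ to $F^n$ is at most $e^{Z/t}$, which is at most $e$ on $\{Z\le t\}$. Thus $\mathbb E_\theta[1-w]\le e\,\mathbb E_F[1-w]+o(\theta)$, and
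$$\mathbb E_F[1-w]\ge\frac{(1-o(1))\,\sigma}{(1+\delta)e\alpha\sqrt{n\log n}}.$$

**Construction.** Let $\bar\Phi$ be the standard normal tail. We use Cramér's theorem in the following form [10, Eq. (1.1)]. For iid variables of mean zero and variance one, bounded by a fixed constant, the normalized sum $S_n$ satisfies
$$\Pr\{S_n>x\}=\bar\Phi(x)\big[1+O((1+x^3)/\sqrt n)\big],\qquad0\le x\le x_0n^{1/6}.$$
Both $x_0>0$ and the implied constant depend only on the bound.

Now choose $t$ by
$$\bar\Phi(t)=\frac{(1+\delta)\sigma}{e\alpha\sqrt{n\log n}},$$
so that $t\sim\sqrt{\log n}$. With $V=n^{-1}\sum_i(L_i-\alpha)^2$, define
$$w=\mathbf 1\{Z\le t,\ |V-\sigma^2|\le n^{-1/4}\}.$$
Cramér's theorem and Hoeffding's inequality give $\mathbb E_F[1-w]=(1+o(1))\bar\Phi(t)$.

Validity is automatic for laws with mean at most $\alpha$. Let $F'$ have mean $r=\alpha+h\sigma/\sqrt n$ with $h>0$. All estimates below are uniform in $F'$.

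If $h\ge2t$ or $|\mathbb E_{F'}V-\sigma^2|\ge2n^{-1/4}$, Chebyshev's inequality gives $\mathbb E_{F'}w\le\alpha$ for large $n$. Otherwise $F'$ has variance $\sigma^2+O(n^{-1/4})$. Since $1-\alpha/r\le h\sigma/(\alpha\sqrt n)$, it suffices to show
$$\Pr\nolimits_{F'}\{Z>t\}\ge\frac{h\sigma}{\alpha\sqrt n}.\tag{A.4}$$
For $t<h<2t$, the left side is at least $1/2-o(1)$, while the right side tends to zero. For $h\le t$, Cramér's theorem and a shift of the Gaussian density give
$$\Pr\nolimits_{F'}\{Z>t\}\ge(1-o(1))\bar\Phi(t-h)\ge(1-o(1))e^{th-h^2/2}\,\bar\Phi(t).$$
If $h\le t^{-1/2}$, then $e^{th-h^2/2}\ge(1-o(1))\,eth$, because $e^x\ge ex$. If $t^{-1/2}<h\le t$, then $e^{th-h^2/2}\ge e^{th/2}\ge eth$ for large $n$. In both cases,
$$\Pr\nolimits_{F'}\{Z>t\}\ge(1-o(1))\,eth\,\bar\Phi(t)=(1+\delta-o(1))\frac{h\sigma}{\alpha\sqrt n}.$$
This proves (A.4) for large $n$. Letting $\delta\downarrow0$ in both bounds completes the proof. ∎
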